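# Robust tensor decomposition via t-SVD with randomly placed outliers: Minimax rates and limits of the TNN estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor decomposition (RTD) separates a $d_1\times d_2\times d_3$ tensor of tubal rank at most $r$, with entries bounded by $\alpha$, from Gaussian noise and a fraction $\varepsilon$ of outliers. The known guarantee contains a term $\alpha^2\varepsilon$ that persists without noise. We determine how far this term can be reduced when the outliers have arbitrary values but random locations. For $d_1\ge d_2\ge2$ and $\varepsilon\le1/8$, we find the minimax error up to absolute constants. Unless outliers are very rare, the term is multiplied by $r/d_2$ for element-wise outliers, by $\min\{1,rd_3/d_2\}$ for tube-wise outliers, and by $1$ for slice-wise outliers. For tube-wise outliers and $d_3\ge2d_2$, it remains necessary even for optimally incoherent tensors of tubal rank one. Our minimax estimator is non-convex. We give conditions under which the tubal nuclear norm (TNN) estimator attains the rate after one extra thresholding step, and a regime where, without that step, it is polynomially suboptimal for every tuning.

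**Keywords:** Tensor recovery; Tensor SVD; Minimax lower bound; Random outliers; Incoherence

## 1. Introduction

Multi-way data are often affected by dense noise and gross errors at the same time. RTD models such data as

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E,\tag{1}$$

where $\mathcal L^*$ has low rank, $\mathcal E$ is noise of level $\sigma$, and $\mathcal S^*$ is supported on a fraction $\varepsilon$ of the entries, tubes or lateral slices. Wang, Jin and Tang [1] assume only that $\mathcal L^*$ has tubal rank $r$ and entries bounded by $\alpha$. They study the TNN estimator

$$\min_{\mathcal L,\mathcal S}\ \tfrac12\|\mathcal Y-\mathcal L-\mathcal S\|^2+\lambda\|\mathcal L\|_\star+\mu\sum_B\|\mathcal S_B\|\quad\text{s.t.}\quad\|\mathcal L\|_\infty\le\alpha,\tag{2}$$

where $B$ runs over entries, tubes or slices. With $\varrho=r/d_2$, their mean squared error bound for all three types is, up to a logarithm,

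$$\sigma^2\varrho+\sigma^2\varepsilon+\alpha^2\varepsilon.\tag{3}$$

The last term does not improve with the rank, and it dominates when the noise is small. For matrices, Agarwal et al. [2] show that it is necessary if the outliers are placed in the worst way; see also [3]. In the experiments of [1], however, the locations are random. The lower bound of [1] has order $(\sigma\wedge\alpha)^2(\varrho+\varepsilon)$ and does not address this term.

Random locations have mostly been studied for incoherent signals [4–7]. Without incoherence, the closest result known to us is due to d'Orsi et al. [8]. For bounded square matrices with independent symmetric perturbations, it gives error $O((\sigma+\alpha)^2\varrho)$, which does not improve as $\varepsilon\to0$. Chen et al. [9] treat random locations with adversarial values in linear regression.

This paper makes three contributions, all for $d_1\ge d_2\ge2$ and $\varepsilon\le1/8$.

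- **The minimax rate (Theorems 2 and 3).** Suppose each outlier block has $b$ entries. Then only the outliers in the $br$ most corrupted lateral slices cost $\alpha^2$ per entry. The three outlier types therefore have different rates. For matrices with $\varepsilon d_1\ge\log(1/\varrho)$, the terms $\alpha^2\varepsilon$ of [2] and $\alpha^2\varrho$ of [8] both improve to the optimal $\alpha^2\varepsilon\varrho$, with no symmetry assumption.
- **An incoherent example (Theorem 4).** Remark 4 of [1] traces the term $\alpha^2\varepsilon$ to the absence of tensor incoherence. For tube-wise outliers and $d_3\ge2d_2$, we show that assuming incoherence does not remove it.
- **The limits of Problem (2) (Theorems 5 and 6).** If $br<d_2$ and outliers are not very rare, retuning (2) and thresholding once more attains the rate up to an added term $\alpha\sigma\varepsilon^{3/2}$. In one element-wise regime, the bound (3), the best tuning of (2), and the minimax error have orders $\sigma^2$, $\sigma^2\sqrt\varepsilon$ and $\sigma^2\varepsilon\log(1/\varepsilon)$, respectively.

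Section 2 fixes notation and Section 3 formulates the problem. Section 4 gives the minimax bounds, Section 5 treats the TNN estimator, and Section 6 concludes. The proofs are in the Appendix.

## 2. Notations and preliminaries

### 2.1. Notations

Throughout, $d_1\ge d_2\ge2$, $1\le r\le d_2$, $\alpha>0$ and $\sigma\ge0$. The symbols $c,C,\lesssim,\asymp$ involve absolute constants only. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\rm op}$ for the matrix spectral norm.

The index set is partitioned into *blocks*, which are the entries, the tubes $(i,j,:)$, or the lateral slices $(:,j,:)$. The restrictions of $\mathcal D$ to a block $B$ and to a set $T$ of blocks are $\mathcal D_B$ and $\mathcal D_T$.

**Table 1.** List of notations.

| Notation | Description |
|---|---|
| $N=d_1d_2d_3$ | Number of entries |
| $b\in\{1,d_3,d_1d_3\}$ | Entries per block |
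| $n=d_1d_3/b$ | Blocks per lateral slice |
| $\varrho=r/d_2$ | Rank ratio |
| $m=br\wedge d_2$, $\ \theta=m/d_2$ | Effective rank and its ratio |
| $\tau=2\sigma\sqrt{b+\log(1/\varepsilon)}$ | Noise threshold |
| $\Delta^2=\Vert\hat{\mathcal L}-\mathcal L^*\Vert^2+\Vert\hat{\mathcal S}-\mathcal S^*\Vert^2$ | Squared error |

### 2.2. Tensor singular value decomposition

Let $\widetilde{\mathbf D}_l$, $l\in\mathbb Z/d_3\mathbb Z$, be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal D$ along the third mode. The t-product $*$ multiplies these slices, the tensor transpose takes their conjugate transposes, and the t-SVD is their slice-wise SVD [10]. The tubal rank and the TNN are

$$r_{\rm t}(\mathcal D)=\max_l\operatorname{rank}\widetilde{\mathbf D}_l,\qquad\|\mathcal D\|_\star=\frac1{d_3}\sum_l\|\widetilde{\mathbf D}_l\|_*.$$

The dual norm of the TNN is $\|\mathcal D\|_{\rm sp}=\max_l\|\widetilde{\mathbf D}_l\|_{\rm op}$, and $\|\mathcal D\|^2=d_3^{-1}\sum_l\|\widetilde{\mathbf D}_l\|^2$. Hence $\|\mathcal D\|_\star\le\sqrt{r_{\rm t}(\mathcal D)}\|\mathcal D\|$. If $r_{\rm t}(\mathcal L)\le r$, decomposability of the nuclear norm [2] in each slice gives

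$$\|\mathcal L\|_\star-\|\mathcal L+\mathcal D\|_\star\le2\sqrt{2r}\|\mathcal D\|-\|\mathcal D\|_\star.\tag{4}$$

## 3. The problem formulation

### 3.1. The observation model

**Assumption 1.** In Eq. (1):

(I). $\mathcal L^*$ is a fixed element of $\mathbb L=\{\mathcal L:r_{\rm t}(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le\alpha\}$.

(II). A random set $\Theta$ contains each block independently with probability $\varepsilon\in(0,1/8]$. The entries of $\mathcal E$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\Theta$.

(III). $\mathcal S^*$ vanishes outside $\Theta$. It is produced from $(\mathcal L^*,\Theta,\mathcal E)$ by an arbitrary, possibly randomized, rule.

The *risk* of an estimator is the supremum of $\mathbb E\Delta^2/N$ over all signals and rules. The minimax risk $\mathsf M$ is its infimum over estimators, which may use $r,\alpha,\sigma,\varepsilon$.

### 3.2. The proposed estimator

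For a set $T$ of blocks, define

$$\Gamma(T)=\max_{\mathcal D\in\mathbb L-\mathbb L}\Big(\|\mathcal D_T\|^2-\tfrac14\|\mathcal D\|^2\Big)\ge0.$$

This measures how much of the difference between two signals can hide in $T$. We take

$$(\hat{\mathcal L},\hat{\mathcal S},\hat T)\in\operatorname*{argmin}_{\mathcal L\in\mathbb L,\ \mathcal S=\mathcal S_T}\ \|\mathcal Y-\mathcal L-\mathcal S\|^2+16\tau^2|T|+\Gamma(T).\tag{5}$$

The last penalty adapts an idea of [9], where the discarded observations must resemble a random subset. We do not claim that (5) can be solved efficiently.

We also use block soft thresholding, $\operatorname{Prox}_t(\mathcal A)_B=(1-t/\|\mathcal A_B\|)_+\mathcal A_B$.

## 4. Statistical performance: Minimax optimal error bounds

Let $Q$ be the expected number of blocks of $\Theta$ in the $m$ lateral slices that contain the most such blocks. Put $\Phi=bQ/N$ and

$$\Psi=(\sigma^2\varrho\wedge\alpha^2)+\sigma^2\varepsilon\Big(1+\frac{\log(1/\varepsilon)}b\Big)+\alpha^2\Phi.\tag{6}$$

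We show that $\mathsf M\asymp\Psi$. The following lemma evaluates $\Phi$ unless outliers are very rare.

**Lemma 1.** $\ \varepsilon\theta\le\Phi\le\theta\big(2\varepsilon+n^{-1}\log(1/\theta)\big)$. *In particular, $\Phi\asymp\varepsilon\theta$ if $n\varepsilon\ge\log(1/\theta)$.*

### 4.1. Upper bounds on the estimation error

#### 4.1.1. Deterministic bounds

**Theorem 1.** *For every $\mathcal L^*\in\mathbb L$, every $\Theta$, every $\mathcal S^*$ supported in $\Theta$ and every $\mathcal E$, the estimator (5) satisfies*

$$\Delta^2\le512\Big(\frac r{d_3}\sum_l\|\widetilde{\mathbf E}_l\|_{\rm op}^2+\tau^2|\Theta|+\sum_B(\|\mathcal E_B\|^2-\tau^2)_+\Big)+32\,\Gamma(\Theta).$$

#### 4.1.2. Non-asymptotic bounds

The trivial estimate $\Gamma(\Theta)\le4\alpha^2b|\Theta|$ reproduces the term $\alpha^2\varepsilon$. The main step is to improve it for random $\Theta$, with no logarithmic loss.

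**Lemma 2.** *Under Assumption 1, $\mathbb E\,\Gamma(\Theta)\le C\alpha^2N\Phi$.*

**Theorem 2.** *Under Assumption 1, $\mathsf M\le C\Psi$ for each of the three outlier types. This is achieved by (5) if $\sigma^2\varrho\le\alpha^2$, and by $(0,\operatorname{Prox}_\tau(\mathcal Y))$ otherwise.*

### 4.2. Minimax lower bounds

**Theorem 3.** *Under Assumption 1, $\mathsf M\ge c\Psi$ for each of the three outlier types. This holds even if $\mathcal S^*$ must be independent of $\mathcal E$.*

**Table 2.** The optimal replacement for $\alpha^2\varepsilon$ when $n\varepsilon\ge\log(1/\theta)$.

| Outliers | Order of $\alpha^2\Phi$ |
|---|---|
| Element-wise | $\alpha^2\varepsilon\, r/d_2$ |
| Tube-wise | $\alpha^2\varepsilon\min\{1,rd_3/d_2\}$ |
| Slice-wise | $\alpha^2\varepsilon$ |

**Remark 1** (The role of the tube length). Different lateral slices can use different frequencies. A tensor of tubal rank $r$ can therefore have about $rd_3/2$ lateral slices in which every tube carries its own free amplitude. Once $rd_3\ge d_2$, random placement improves $\alpha^2\varepsilon$ by at most a constant.

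**Remark 2** (Very rare outliers). Theorems 2 and 3 need no condition on $n\varepsilon$, but Table 2 does. For $d\times d$ matrices with $r=1$ and $\varepsilon=1/d$, the quantity $Q$ is the expected maximum of $d$ independent $\operatorname{Bin}(d,1/d)$ variables. Thus $\Phi\asymp\varepsilon\theta\log d/\log\log d$.

The next example shows that the tube-wise obstruction survives incoherence.

**Theorem 4.** *Let $d_3\ge2d_2$. There are an absolute constant $c_0>0$ and tensors of tubal rank one with skinny t-SVDs*

$$\mathcal L_x=c_0\alpha\sqrt N\;\mathcal U_x*\mathcal V^\top,\qquad x\in\{\pm1\}^{d_1\times d_2},$$

*such that the following statements hold.*

(I). *For all $x,i,j$, we have $\|\mathcal L_x\|_\infty\le\alpha$ and*

$$\|\mathcal U_x(i,1,:)\|^2=\frac1{d_1},\qquad\|\mathcal V(j,1,:)\|^2\le\frac4{d_2},\qquad\|\mathcal U_x*\mathcal V^\top\|_\infty\le\frac C{\sqrt N}.\tag{7}$$

(II). *The tube $\mathcal L_x(i,j,:)$ is $x_{ij}$ times a nonzero vector that does not depend on $x$.*

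(III). *Under Assumption 1 with tube-wise outliers, every estimator has risk at least $c_0^2\alpha^2\varepsilon$ over this family, even if $\sigma=0$ and $\Theta$ is known.*

**Remark 3** (Comparison with exact recovery). Eq. (7) gives the standard and joint incoherence conditions of [5] with the smallest possible parameter, up to a constant. All nonzero singular values of $\mathcal L_x$ are also equal. Yet by (II), not even one erased tube can be restored. For tubal sampling, Zhang and Aeron [11] assume incoherence of each Fourier slice and note that this is stronger than tensor incoherence. Theorem 4 shows that tensor incoherence cannot replace their assumption.

## 5. The TNN estimator

### 5.1. An upper bound after retuning

The tuning in [1] has $\mu\gtrsim\alpha\sqrt b$. To benefit from random locations we allow smaller values.

**Theorem 5.** *Let Assumption 1 hold with $\theta<1$ and $n\varepsilon\ge\log(e/\theta)$. Let $\hat{\mathcal L}$ solve (2) with $\mu\ge4\tau$, $\mu>0$ and $\lambda=C_1(\sigma+\mu\sqrt\varepsilon)\sqrt{d_1d_3}$, where $C_1$ is a large absolute constant.*

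(I). *We have*

$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|^2}N\lesssim(\sigma^2+\mu^2\varepsilon)\Big(1+\frac{\alpha^2b}{\mu^2}\Big)\varrho+\frac{\mu^2\varepsilon^2}b+\frac{\alpha\mu\varepsilon^2}{\sqrt b}.\tag{8}$$

*The risk of (2) obeys the same bound with $\mu^2\varepsilon/b$ added.*

(II). *For $\mu=4\tau+\sigma/\sqrt\varepsilon+\alpha\theta\sqrt b$, the pair $(\hat{\mathcal L},\operatorname{Prox}_\tau(\mathcal Y-\hat{\mathcal L}))$ has risk at most $C(\Psi+\alpha\sigma\varepsilon^{3/2})$. It attains the minimax rate if $\sigma=0$, or $\varepsilon\le\theta$, or $\alpha\sqrt\varepsilon\le\sigma$.*

### 5.2. A lower bound for every tuning

The second thresholding step cannot be omitted in general. In (2), a small $\mu$ moves part of the signal into $\hat{\mathcal S}$, while a large $\mu$ shrinks the outliers too much.

**Theorem 6.** *Consider element-wise outliers under Assumption 1. Suppose that $\varepsilon N\ge C$ and that $\gamma=(\sigma/\alpha)\sqrt{\varepsilon/\varrho}$ satisfies $\varepsilon\vee\varrho\le\gamma\le10^{-4}$. Then there are $\mathcal L^*\in\mathbb L$ and an outlier rule such that, with probability at least $1/2$, all solutions of (2) for all $\lambda,\mu>0$ satisfy*

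$$\Delta^2/N\ge c\,\alpha\sigma\sqrt{\varepsilon\varrho}.$$

**Remark 4** (Three different rates). Let $b=1$, $\varrho=\varepsilon\to0$, $\alpha=\sigma/\sqrt\varepsilon$ and $\varepsilon d_1d_3\ge\log(e/\varepsilon)$. The bound (3) has order $\sigma^2$. The best tuning of (2) has risk of order $\sigma^2\sqrt\varepsilon$, by Theorem 6 and by Theorem 5(I) with $\mu=4\tau+\sigma\varepsilon^{-1/4}$. The minimax risk has order $\sigma^2\varepsilon\log(1/\varepsilon)$, and Theorem 5(II) attains it.

## 6. Conclusion

With randomly placed outliers, the cost of non-identifiability in RTD is set by the outliers in the $br$ most corrupted lateral slices. This gives a large gain for element-wise outliers at low rank, and none for slice-wise outliers or long tubes. We do not know whether the term $\alpha\sigma\varepsilon^{3/2}$ in Theorem 5 can always be removed in polynomial time. In regression, a term of a similar form is unavoidable for convex M-estimators [9].

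## Appendix. Proofs

### A.1. Gaussian and binomial estimates

The real and imaginary parts of $\widetilde{\mathbf E}_l$ each have i.i.d. centered Gaussian entries of variance at most $\sigma^2d_3$. The spectral norm of a standard Gaussian $d_1\times d_2$ matrix exceeds $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at most $e^{-t^2/2}$ [12]. Hence

$$\mathbb E\|\widetilde{\mathbf E}_l\|_{\rm op}^{2p}\le\big(C\sigma^2d_3(d_1+p)\big)^p,\qquad p\ge1.\tag{9}$$

For $\sigma>0$ we have $\mathbb E\exp(\|\mathcal E_B\|^2/4\sigma^2)=2^{b/2}$. So, for all $\sigma\ge0$,

$$\mathbb E(\|\mathcal E_B\|^2-\tau^2)_+\le\varepsilon\tau^2,\qquad\mathbb P(\|\mathcal E_B\|>2\tau)\le\varepsilon/3.\tag{10}$$

The map $\operatorname{Prox}_t$ is 1-Lipschitz. A block of $\operatorname{Prox}_t(\mathcal S^*+\mathcal E)-\mathcal S^*$ has norm at most $\|\mathcal E_B\|+t$ on $\Theta$, and at most $(\|\mathcal E_B\|-t)_+$ off $\Theta$. Thus, for any $\hat{\mathcal L}$ and $t\ge\tau$,

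$$\mathbb E\|\operatorname{Prox}_t(\mathcal Y-\hat{\mathcal L})-\mathcal S^*\|^2\le2\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|^2+Ct^2\varepsilon N/b.\tag{11}$$

The numbers of blocks of $\Theta$ in the lateral slices are independent copies of $X\sim\operatorname{Bin}(n,\varepsilon)$.

*Proof of Lemma 1.* Clearly $Q\ge mn\varepsilon$. Jensen's inequality gives $e^{Q/m}\le(d_2/m)\mathbb Ee^X\le\theta^{-1}e^{2n\varepsilon}$. Now use $\Phi=Q/(nd_2)$. This argument is valid for all $\varepsilon\in(0,1)$. ∎

Put $\omega(u)=\mathbb P(X\ge u)$. Let $k$ be the least positive integer with $\omega(k)\le\theta/2$, and let

$$Q^\circ=\max_{u\in\{1,\dots,n\}}u\,\big(m\wedge d_2\omega(u)\big).$$

**Lemma 3.** *For any $\varepsilon\in(0,1)$:*

(I). *$n\varepsilon\le2k$ and $d_2\,\mathbb E[X\mathbf 1_{X\ge k}]\le2mk$.*

(II). *$Q\asymp Q^\circ$. Both have order $mk$ if $k\ge2$, and order $d_2n\varepsilon$ if $k=1$.*

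*Proof.* Stopping at the $u$-th success shows that $\omega(u+u')\le\omega(u)\omega(u')$. Therefore

$$\mathbb E\lfloor X/k\rfloor\le\sum_{i\ge1}\omega(k)^i\le2\omega(k)\le\theta.$$

Part (I) follows from $X\le k(1+\lfloor X/k\rfloor)$ and $X\mathbf 1_{X\ge k}\le2k\lfloor X/k\rfloor$.

Form $m$ disjoint groups of $\lfloor1/\theta\rfloor$ slices and select the most corrupted slice of each. This gives $Q\ge mu(1-e^{-\omega(u)/(2\theta)})$ for every $u$, so $Q\gtrsim Q^\circ$.

If $k\ge2$, then $Q\le mk+d_2\mathbb E[X\mathbf 1_{X\ge k}]\le3mk$, while $u=k-1$ gives $Q^\circ\ge mk/4$. If $k=1$, then $Q\le d_2n\varepsilon\le2d_2\omega(1)\le2Q^\circ$. ∎

### A.2. A uniform inequality for random blocks

**Lemma 4.** *Let $\mathcal W$ be a random tensor with $\mathbb E\operatorname{tr}(\widetilde{\mathbf W}_l\widetilde{\mathbf W}_l^H)^p\le\Lambda^{2p}$ for some $p\ge1$ and all $l$. Then, for $\kappa>0$,*

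$$\mathbb E\sup_{\mathcal D}\big[\langle\mathcal W,\mathcal D\rangle-\Lambda\|\mathcal D\|_\star-\kappa\|\mathcal D\|^2\big]\le\frac{\Lambda^2}{4\kappa}.$$

*Proof.* We may assume $\Lambda>0$. Let $\mathcal W'$ be obtained by replacing each Fourier singular value $s$ by $(s-\Lambda)_+$. Since $\|\mathcal W-\mathcal W'\|_{\rm sp}\le\Lambda$, the supremum is at most $\|\mathcal W'\|^2/(4\kappa)$. Since $(s-\Lambda)_+^2\le s^{2p}\Lambda^{2-2p}$, we have $\mathbb E\|\mathcal W'\|^2\le\Lambda^2$. ∎

**Lemma 5.** *Let $\theta<1$, $\varepsilon\in(0,1)$, $\xi_B=\mathbf 1_{B\in\Theta}$ and $\Lambda=200\sqrt{bk}$. For every 1-Lipschitz $\varphi:\mathbb R^b\to[0,2\alpha\sqrt b]$ and $\kappa>0$,*

$$\mathbb E\sup_{\mathcal D}\Big[\sum_B(\xi_B-\varepsilon)\varphi(\mathcal D_B)-\Lambda\|\mathcal D\|_\star-\kappa\|\mathcal D\|^2\Big]\le\frac{\Lambda^2}{4\kappa}+16\alpha\sqrt b\,mk.$$

The proof combines the removal of high-degree vertices [13], vector contraction [14], and a walk encoding in the style of [15,16].

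*Proof.* Since $\theta<1$, the blocks are entries or tubes. Regard them as the edges of a bipartite multigraph on $v=d_1+d_2$ vertices, with $M=d_3/b$ parallel edges joining each pair $(i,j)$.

*Step 1: removing high degrees.* By symmetrization, we may replace the sum by $2\sum_{B\in\Theta}\zeta_B\varphi(\mathcal D_B)$, with independent uniform signs $\zeta_B$.

Delete from $\Theta$ every edge with an endpoint of $\Theta$-degree at least $k$, and call the remainder $\Theta_0$. By Lemma 3(I), the endpoints $j$ cause at most $2mk$ deletions on average. The endpoints $i$ cause no more, since each meets only $d_2M\le n$ potential edges. The deleted edges thus contribute at most $16\alpha\sqrt b\,mk$.

*Step 2: contraction.* Lemma 7 of [14] gives, for a 1-Lipschitz $\varphi$ and an arbitrary offset $f$,

$$\mathbb E\sup_{\mathcal D}[\zeta\varphi(\mathcal D_B)+f(\mathcal D)]\le\mathbb E\sup_{\mathcal D}[\sqrt2\langle w,\mathcal D_B\rangle+f(\mathcal D)].$$

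Here $w$ has independent uniform signs as its coordinates in a fixed orthonormal basis. We use the real Fourier basis of $\mathbb R^b$.

Apply this to each block of $\Theta_0$, conditionally on $\Theta$. The sum over $\Theta_0$ is replaced by $2\sqrt2\langle\mathcal W,\mathcal D\rangle$, where for each fixed $l$

$$\widetilde{\mathbf W}_l=\sqrt b\sum_{B\in\Theta_0}z_B\,\mathbf e_{i(B)}\mathbf e_{j(B)}^\top.$$

The $z_B$ are independent symmetric complex variables of modulus one.

*Step 3: counting walks.* Let $p=\lfloor\log_4v\rfloor\ge1$. By symmetry of the $z_B$, the quantity $b^{-p}\mathbb E\operatorname{tr}(\widetilde{\mathbf W}_l\widetilde{\mathbf W}_l^H)^p$ is at most the expected number of closed walks of length $2p$ in $\Theta_0$ that use every edge an even number of times.

The *shape* of a walk is obtained by labelling its vertices and edges in order of first appearance. A shape with $a\le p$ edges and cycle rank $g$ has $a+1-g$ vertices. Since $vM\varepsilon\le2n\varepsilon\le4k$, its expected number of copies in $\Theta$ is at most

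$$v^{a+1-g}(M\varepsilon)^a\le v^{1-g}(4k)^a.$$

Only shapes of maximum degree at most $k$ occur in $\Theta_0$. To count them, call an edge *open* if it has so far been used an odd number of times. Each step has one of four types.

1. It takes a new edge to a new vertex. There is one choice.
2. It takes a new edge to an old vertex. There are $g$ such steps, each with at most $p$ choices.
3. It takes an old edge that is not open. There are $p-a$ such steps, each with at most $k$ choices.
4. It takes an open edge. There are $p$ such steps, each with at most $2g+2\le2^{g+1}$ choices.

To justify the last count, add to the open edges one edge joining the initial and current vertices, if these differ. All degrees are then even and the cycle rank is at most $g+1$. The resulting graph is a union of at most $g+1$ edge-disjoint cycles, so its degrees are at most $2g+2$.

There are at most $16^p$ sequences of types. Using $p2^p\le v/2$, $2p\le2^p$ and $v\le16^p$, the expected number of walks is at most

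$$\sum_{a=1}^p\sum_{g\ge0}16^pp^gk^{p-a}2^{p(g+1)}v^{1-g}(4k)^a\le2pv(128k)^p\le(4096k)^p.$$

Since $8\cdot4096\le200^2$, Lemma 4 applies to $2\sqrt2\,\mathcal W$ and completes the proof. ∎

*Proof of Lemma 2.* If $\theta=1$ or $k=1$, then $\mathbb E|\Theta|\lesssim Q$, and the bound $\Gamma(\Theta)\le4\alpha^2b|\Theta|$ suffices.

Otherwise $m=br$ and $Q\asymp mk$. Put $K=4\alpha\sqrt b$ and $\varphi(y)=(\|y\|\wedge K/2)^2/K$. For $\mathcal D\in\mathbb L-\mathbb L$,

$$\|\mathcal D_\Theta\|^2-\tfrac14\|\mathcal D\|^2\le K\sum_B(\xi_B-\varepsilon)\varphi(\mathcal D_B)-\tfrac18\|\mathcal D\|^2.$$

Since $r_{\rm t}(\mathcal D)\le2r$, we also have $K\Lambda\|\mathcal D\|_\star\le\|\mathcal D\|^2/16+8rK^2\Lambda^2$. Lemma 5 with $\kappa=1/(16K)$ now gives

$$\mathbb E\Gamma(\Theta)\lesssim K^2(r\Lambda^2+mk)\lesssim\alpha^2bmk\asymp\alpha^2N\Phi.\qquad∎$$

### A.3. Proofs of Theorems 1 and 2

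Put $\mathcal D=\hat{\mathcal L}-\mathcal L^*$, $\mathcal H=\mathcal D+\hat{\mathcal S}-\mathcal S^*$ and $A=\|\mathcal H\|^2+\Gamma(\hat T)+\Gamma(\Theta)$. Since $\mathcal H=\mathcal D$ outside $\hat T\cup\Theta$,

$$\|\mathcal D\|^2\le\|\mathcal H\|^2+\|\mathcal D_{\hat T}\|^2+\|\mathcal D_\Theta\|^2\le A+\tfrac12\|\mathcal D\|^2.$$

Hence $\|\mathcal D\|^2\le2A$ and $\|\hat{\mathcal S}-\mathcal S^*\|^2\le6A$. Comparing the minimizer of (5) with $(\mathcal L^*,\mathcal S^*,\Theta)$ gives

$$\Delta^2/8\le A\le2\langle\mathcal E,\mathcal H\rangle+16\tau^2(|\Theta|-|\hat T|)+2\Gamma(\Theta).$$

The Fourier slices of $\mathcal D$ have rank at most $2r$, so Cauchy–Schwarz gives

$$2\langle\mathcal E,\mathcal H\rangle\le\frac{\Delta^2}{16}+16\Big(\frac{2r}{d_3}\sum_l\|\widetilde{\mathbf E}_l\|_{\rm op}^2+\|\mathcal E_\Theta\|^2+\|\mathcal E_{\hat T}\|^2\Big).$$

Insert $\|\mathcal E_T\|^2\le\tau^2|T|+\sum_B(\|\mathcal E_B\|^2-\tau^2)_+$ for $T=\Theta$ and $T=\hat T$. The terms in $|\hat T|$ cancel, and Theorem 1 follows.

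By (9), (10) and Lemma 2, the risk of (5) is then at most $C(\sigma^2\varrho+\tau^2\varepsilon/b+\alpha^2\Phi)$. By (11), the risk of $(0,\operatorname{Prox}_\tau(\mathcal Y))$ is at most $C(\alpha^2+\tau^2\varepsilon/b)$. This proves Theorem 2. ∎

### A.4. Proof of Theorem 3

We bound a Bayes risk from below for each term of (6). The first two constructions are standard and are needed only when $\sigma>0$.

*The first term.* Let $w=\lfloor d_2/r\rfloor$ and $a=\alpha\wedge(\sigma/\sqrt w)$. Fill $r$ lateral slices with independent uniform entries $\pm a$, use $w$ copies of each, and pad with zeros. Take $\mathcal S^*=0$. Each of the $rd_1d_3$ signs has a sufficient statistic with law $\mathcal N(\pm a\sqrt w,\sigma^2)$. As $a\sqrt w\le\sigma$, each sign contributes at least $cwa^2$ to the expected squared error. Hence $\mathsf M\gtrsim a^2\ge\sigma^2\varrho\wedge\alpha^2$.

*The second term.* Take $\mathcal L^*=0$. If the outliers have i.i.d. $\mathcal N(0,\sigma^2)$ entries, the Bayes risk is at least $\sigma^2\varepsilon/2$, even given $\Theta$.

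Alternatively, put the value $a=\sigma\sqrt{\log(1/\varepsilon)}$ in the first entry of each block of $\Theta$, and zero elsewhere. When that entry is observed to be at most $a$, the posterior odds of corruption are at most $\sqrt\varepsilon/(1-\varepsilon)<1/2$, so the posterior mean is at most $a/3$. A corrupted block gives such an observation with probability $1/2$. Hence $\mathsf M\ge2\varepsilon a^2/(9b)$.

*The third term.* Let $m'=1\vee\lfloor m/2\rfloor\ge m/3$. Form $m'$ disjoint groups of $w=\lfloor d_2/m'\rfloor\ge2$ lateral slices. Note that $w-1\ge1/(4\theta)$.

Give each group a pattern $f\in[-1,1]^b$ with $\|f\|^2\ge b/2$. For entries and slices, let $f$ be all ones. For tubes, let $f(t)=\cos(2\pi lt/d_3)$ with $0\le l\le\lfloor d_3/2\rfloor$, and assign each frequency $l$ to at most $r$ groups. This is possible because $m'\le r(\lfloor d_3/2\rfloor+1)$.

Fix $u\in\{1,\dots,n\}$. Independently in each group, choose a uniform slice $j$ and a uniform set $A$ of $u$ blocks in it. Let $\mathcal L^*$ equal $\alpha f$ on each chosen block and zero elsewhere. Then $\mathcal L^*\in\mathbb L$:

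- for entries, at most $r$ lateral slices are nonzero;
- for tubes, each Fourier slice has at most $r$ nonzero columns;
- for slices, $\mathcal L^*$ is constant along the first mode.

The outlier rule plants a decoy in each group where some slice other than $j$ contains at least $u$ blocks of $\Theta$. It chooses such a slice $j'$ uniformly, chooses a uniform set $A'$ of $u$ of these blocks, and puts $\mathcal S^*=\alpha f$ on each of them. Elsewhere $\mathcal S^*=0$. Whatever $(j,A)$ is, a decoy is planted with probability

$$1-(1-\omega(u))^{w-1}\ge c\,(1\wedge\omega(u)/\theta).$$

Given that this happens, exchangeability shows that $((j,A),(j',A'))$ is uniform over all such ordered pairs with $j\ne j'$.

Reveal $\mathcal L^*+\mathcal S^*$ to the estimator. In a group with a decoy, this shows only the unordered pair, and either member is equally likely to be the signal. The two candidates are at squared distance at least $u\alpha^2b$. The conditional expected squared error in that group is therefore at least $u\alpha^2b/4$.

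Summing over groups and maximizing over $u$ gives $N\mathsf M\gtrsim\alpha^2bQ^\circ$. Lemma 3(II) completes the proof. ∎

### A.5. Proof of Theorem 4

Partition $\{0,\dots,\lfloor d_3/2\rfloor\}$ into $d_2$ nonempty intervals $I_j$ of size at most $2d_3/d_2$. The sets $T_j=I_j\cup(-I_j)$ partition $\mathbb Z/d_3\mathbb Z$.

For every $h$, the first $h$ Rudin–Shapiro signs are the coefficients of a polynomial bounded by $5\sqrt h$ on the unit circle [17]. Place such signs $s_l$ on each $I_j$, set $s_{-l}=s_l$, and define

$$f_j(t)=\frac1{d_3}\sum_{l\in T_j}s_le^{2\pi\mathrm ilt/d_3}.$$

This vector is real and nonzero, and $\|f_j\|_\infty\le(10\sqrt{|I_j|}+2)/d_3\le C/\sqrt{d_2d_3}$.

For $l\in T_j$, let the $l$-th Fourier slices of $\mathcal U_x$ and $\mathcal V$ be the unit vectors $s_lx_{:j}/\sqrt{d_1}$ and $\mathbf e_j$. Both tensors are real, and

$$(\mathcal U_x*\mathcal V^\top)(i,j,:)=x_{ij}f_j/\sqrt{d_1}.$$

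Together with Parseval's identity, this proves (I) and (II) for small $c_0$.

For (III), take $x$ uniform and $\mathcal S^*=-(\mathcal L_x)_\Theta$. Given $(\mathcal Y,\Theta)$, the signs of the tubes in $\Theta$ remain uniform. The Bayes risk is therefore at least $\varepsilon\|\mathcal L_x\|^2/N=c_0^2\alpha^2\varepsilon$. ∎

### A.6. Proof of Theorem 5

Minimizing (2) over $\mathcal S$ gives $\hat{\mathcal S}=\operatorname{Prox}_\mu(\mathcal Y-\hat{\mathcal L})$. The remaining loss is $\sum_Bh_\mu(\mathcal Y_B-\mathcal L_B)$, where

$$h_\mu(y)=\max_{\|z\|\le\mu}\big(\langle z,y\rangle-\|z\|^2/2\big).$$

Put $q=h_{\mu/2}$ and $\mathcal D=\hat{\mathcal L}-\mathcal L^*$.

Enlarge $\Theta$ to $\Theta'$ by adding the blocks with $\|\mathcal E_B\|>\mu/2$. By (10), the indicators $\xi'_B$ of $\Theta'$ are i.i.d. with mean $\varepsilon'\in[\varepsilon,4\varepsilon/3]$. Let $\mathcal E'$ be the restriction of $\mathcal E$ to the complement of $\Theta'$.

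Off $\Theta'$, taking $z=\mathcal E_B-z'$ with $\|z'\|\le\mu/2$ shows that

$$h_\mu(\mathcal E_B-\mathcal D_B)-h_\mu(\mathcal E_B)\ge q(\mathcal D_B)-\langle\mathcal E_B,\mathcal D_B\rangle.$$

On $\Theta'$, the loss changes by at least $-\mu\|\mathcal D_B\|\ge q(\mathcal D_B)-\frac32\mu\|\mathcal D_B\|$.

Put $\eta=1\wedge\mu/(4\alpha\sqrt b)$. For $\|y\|\le2\alpha\sqrt b$, the choices $z=3\mu\varepsilon'y/\|y\|$ and $z=\eta y$ are admissible in the definition of $q$. They give

$$\tfrac12q(y)\ge\tfrac32\mu\varepsilon'\|y\|-4\mu^2\varepsilon^2,\qquad\tfrac12q(y)\ge\tfrac\eta4\|y\|^2.$$

Optimality of $\hat{\mathcal L}$ and (4) now yield

$$\begin{aligned}\frac\eta4\|\mathcal D\|^2\le{}&\frac{4\mu^2\varepsilon^2N}b+2\sqrt{2r}\lambda\|\mathcal D\|+\Big[\langle\mathcal E',\mathcal D\rangle-\frac\lambda2\|\mathcal D\|_\star\Big]\\&+\Big[\frac{3\mu}2\sum_B(\xi_B'-\varepsilon')\|\mathcal D_B\|-\frac\lambda2\|\mathcal D\|_\star\Big].\end{aligned}$$

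Subtract $\eta\|\mathcal D\|^2/16$ from each of the last three terms. We claim that each then has expectation $O(r\lambda^2/\eta)$. For $2\sqrt{2r}\lambda\|\mathcal D\|$ this is immediate.

For the first bracket, note that $2\mathcal E'-\mathcal E$ has the same law as $\mathcal E$. By convexity, replacing $\mathcal E'$ by $\mathcal E$ can only increase the expected supremum over $\mathcal D$. Now apply Lemma 4, using (9) with $p=d_1$ and $d_2\le2^p$.

For the second bracket, apply Lemma 5 to $\Theta'$ with $\varphi(y)=\|y\|\wedge2\alpha\sqrt b$ and $\kappa=\eta/(24\mu)$. Lemmas 1 and 3, together with $n\varepsilon\ge\log(e/\theta)$, show that the integer $k$ associated with $\varepsilon'$ is $O(n\varepsilon)$. Thus $3\mu\Lambda\le\lambda$ for large $C_1$. The remaining term of Lemma 5 is controlled by $\mu\alpha\sqrt b\,mk\le\mu^2rbk/(4\eta)\lesssim r\lambda^2/\eta$.

Consequently

$$\mathbb E\|\mathcal D\|^2\lesssim\frac{r\lambda^2}{\eta^2}+\frac{\mu^2\varepsilon^2N}{b\eta},$$

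which implies (8). Eq. (11) with $t=\mu$ completes (I).

For (II), we have $\sigma^2\le\mu^2\varepsilon$ and $\mu^2\lesssim\sigma^2(b+1/\varepsilon)+\alpha^2\theta^2b$. Since $b\varrho=\theta<1$, the right side of (8) is

$$O\big(\sigma^2\varrho+\sigma^2\varepsilon+\alpha^2\varepsilon\theta+\alpha\sigma\varepsilon^{3/2}\big).$$

Combine this with $\|\mathcal D\|^2\le4\alpha^2N$, Lemma 1, and (11) with $t=\tau$. Finally, $\alpha\sigma\varepsilon^{3/2}\le\sigma^2\varepsilon+\alpha^2\varepsilon^2$, which is $O(\Psi)$ if $\varepsilon\le\theta$ or $\alpha\sqrt\varepsilon\le\sigma$. ∎

### A.7. Proof of Theorem 6

Put $\Xi=\alpha\sigma\sqrt{\varepsilon\varrho}=\alpha^2\gamma\varrho=\sigma^2\varepsilon/\gamma\le\sigma^2$ and $h=\lceil\gamma d_1\rceil$, so that $r\le h\le2\gamma d_1$.

*The instance.* Let $\mathcal L^*$ have entries $\pm\alpha$ on an $h\times r\times d_3$ subtensor and zeros elsewhere. Then $\|\mathcal L^*\|^2=\alpha^2hrd_3\ge N\Xi$. For independent uniform signs, expanding the trace gives

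$$\mathbb E\operatorname{tr}(\widetilde{\mathbf L}_l^*\widetilde{\mathbf L}_l^{*H})^2\le hr(h+r+1)d_3^2\alpha^4\le3h^2rd_3^2\alpha^4.$$

Fix signs for which the average over $l$ obeys this bound. Hölder's inequality for the singular values then gives $\|\mathcal L^*\|_\star\ge\sqrt{r/3}\,\|\mathcal L^*\|$. Let $\mathcal S^*$ equal $\sigma/\sqrt\gamma$ on $\Theta$.

By the inequalities of Chebyshev and Markov, the following hold together with probability at least $1/2$:

- at least $N/2$ entries of $\mathcal E$ have magnitude at least $\sigma/2$;
- $|\Theta|\ge\varepsilon N/2$;
- $\|\mathcal E_\Theta\|\le2\sigma\sqrt{|\Theta|}$.

On this event, suppose that some solution of (2) has $\Delta\le\sqrt{N\Xi}/300$. Its residual $\mathcal R=\mathcal Y-\hat{\mathcal L}-\hat{\mathcal S}$ satisfies $\|\mathcal R-\mathcal E\|\le\sqrt2\Delta$. The optimality conditions give $\|\mathcal R\|_\infty\le\mu$, with $|\mathcal R|=\mu$ wherever $\hat{\mathcal S}\ne0$. They also give

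$$\mathcal R=\lambda\mathcal Z+\mathcal V,\qquad\|\mathcal Z\|_{\rm sp}\le1,\qquad\langle\mathcal Z,\hat{\mathcal L}\rangle=\|\hat{\mathcal L}\|_\star.$$

Here $\mathcal V$ is supported on $J=\{|\hat{\mathcal L}|=\alpha\}$, and its nonzero entries have the signs of $\hat{\mathcal L}$.

*Step 1: $\lambda$ is large.* We have $|J|\le hrd_3+\Delta^2/\alpha^2\le3\gamma\varrho N\le N/4$. Since $\|\mathcal Z\|\le\sqrt{d_2}$,

$$\lambda\sqrt{d_2}\ge\|\mathcal R_{J^c}\|\ge\sigma\sqrt N/4-\sqrt2\Delta\ge\sigma\sqrt N/8.$$

*Step 2: $\mu$ is large.* Obtain $\mathcal G$ from $\mathcal L^*$ by zeroing the entries where $\hat{\mathcal L}$ has the opposite sign. Then $r_{\rm t}(\mathcal G)\le r$, $\|\mathcal G-\mathcal L^*\|\le\Delta$ and $\langle\mathcal V,\mathcal G\rangle\ge0$.

Let $\hat{\mathcal L}_r$ be the t-SVD of $\hat{\mathcal L}$ truncated at rank $r$. As it is a best approximation, $\|\hat{\mathcal L}_r-\mathcal L^*\|\le2\Delta$. Also $\langle\mathcal Z,\hat{\mathcal L}_r\rangle=\|\hat{\mathcal L}_r\|_\star$, because $\|\hat{\mathcal L}\|_\star=\|\hat{\mathcal L}_r\|_\star+\|\hat{\mathcal L}-\hat{\mathcal L}_r\|_\star$. Therefore

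$$\langle\mathcal Z,\mathcal G\rangle\ge\|\hat{\mathcal L}_r\|_\star-\|\mathcal G-\hat{\mathcal L}_r\|_\star\ge\|\mathcal L^*\|_\star-5\sqrt{2r}\Delta\ge\tfrac12\sqrt r\|\mathcal L^*\|.$$

It follows that $\mu\alpha hrd_3\ge\langle\mathcal R,\mathcal G\rangle\ge\frac12\lambda\alpha r\sqrt{hd_3}$. By Step 1, $\mu\ge\sigma/(24\sqrt\gamma)$.

*Step 3: the error is large.* At each entry of $\Theta$, either $\hat{\mathcal S}=0$ or $|\mathcal R|=\mu$. In both cases $|\hat{\mathcal S}-\mathcal S^*|+|\mathcal R|\ge\sigma/(24\sqrt\gamma)$ at that entry. Hence

$$\frac{\sigma\sqrt{|\Theta|}}{24\sqrt\gamma}\le3\Delta+2\sigma\sqrt{|\Theta|}.$$

Since $\gamma\le10^{-4}$, this gives $3\Delta\ge\sigma\sqrt{|\Theta|/\gamma}/48\ge\sqrt{N\Xi/2}/48$. This contradicts $\Delta\le\sqrt{N\Xi}/300$. ∎
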